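# Min-Degree Interpolation in LDHD Generalization: A Short Proof and Its Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Chen, Yang, Liang and Lin on Low-Dimension-to-High-Dimension (LDHD) generalization says that three models trained by gradient descent converge to min-degree interpolators with respect to three linearly independent sets. We derive the two attention cases, at full strength, from one elementary lemma: the training data either fix a coefficient or leave it entirely free. The third case, random features with a projection, is false as stated, even as the dimension grows. We give a counterexample and a short, self-contained proof of a replacement. For square projections and bounded sparse targets, the worst-case distance to the ordinary min-degree interpolator has exact order $(N-N_0)/N$, where $N_0$ and $N$ are the training and test dimensions. We also determine the losses for which their no-free-lunch identity holds.

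## 1 Introduction

A model trained on small instances of a reasoning task must rely on its inductive bias when it meets larger ones. Chen et al. (2025a) study this problem by training on a subcube of $\{\pm1\}^N$ and testing on the whole cube. Their main result, stated as their Theorems 2–4, describes the bias as a preference for low degree in a basis that depends on the architecture.

For their attention models, the proofs compute the loss and follow the training dynamics. The following example suggests that little of this is needed.

**Example 1.** Let $A$ be an upper triangular $3\times3$ matrix. Let $f(x)=x^\top Ae_j$, where $j$ is the position of the last $-1$ in $x$, and let $f(1,1,1)=0$. Suppose that $x_3=1$ throughout training. The informative labels are
$$f(-1,1,1)=-A_{11},\qquad f(\pm1,-1,1)=\pm A_{12}-A_{22}.$$
They determine the first two columns of $A$ and impose nothing on the third. The smallest interpolator therefore has third column zero, whether size is measured by norm or by degree profile.

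### 1.1 Our Main Works

Our theorems are numbered to match those of Chen et al. (2025a).

**One Lemma for Both Attention Models.** Lemma 1 extends Example 1 to all dimensions and to shared parameters. Theorems 3 and 4 then take a few lines each. The original proof of Theorem 3 evaluates the loss as a weighted Frobenius norm and estimates the learned matrix by Cauchy–Schwarz. The original proof of Theorem 4 uses a matrix differential equation, an expansion of the limit over the training points, and a Gram-matrix rank argument. We need none of these steps.

**A Corrected Theorem for Random Features.** The original Theorem 2 cannot be proved at its stated strength, because Example 2 refutes it. Our Theorem 2 finds the actual limit for every square projection. The proof uses an explicit eigenbasis and a union bound, and it invokes no earlier min-degree theorem.

**The Scope of the No-Free-Lunch Identity.** The original Theorem 1 allows every loss function, which is too much. Our Theorem 1 gives the necessary and sufficient condition.

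Section 2 reviews earlier work. Sections 3 and 4 state the results, and Section 5 treats stochastic training. The proofs of the theorems are in Appendix B.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $\chi_T(x)=\prod_{i\in T}x_i$. The Fourier coefficients of $f$ are $\hat f(T)$. The standard basis vectors are $e_j$, with $e_0=0$, and $E_{ij}=e_ie_j^\top$. The all-ones vector is $\mathbf 1$. The entrywise product is $\circ$, and $G^+$ is the pseudoinverse of $G$.

## 2 Related Work

**Min-degree bias.** Abbe et al. (2024) introduced degree profiles and proved the min-degree bias of random features, up to an error that vanishes with the dimension. Their unseen set may have any shape but must depend on boundedly many coordinates, which here means $N-N_0=O(1)$. We reuse their observation that the feature covariance is diagonal in the Fourier basis. Chen et al. (2025a) apply their argument to projected inputs, which are generally not Boolean. Pushkin et al. (2024) had shown that the bias can fail on non-Boolean inputs. Our counterexample rests on rotation invariance, a familiar obstruction in learning theory (Ng, 2004). Zhou et al. (2023) showed that min-degree interpolators ignore coordinates that are constant in training, and we include a proof of this fact.

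**Position embeddings.** Two ingredients of our attention proofs come from Chen et al. (2025a): unused embeddings do not move, and degree profiles can be compared coefficient by coefficient. They also use disjoint supports to identify coefficients when proving their Corollary 2. Our simplification is to establish that identification first, directly from the labels, and to deduce both theorems from it. Sabbaghi et al. (2024) and Singh et al. (2026) analyze untrained absolute embeddings in other models. Chen et al. (2025b) study which tasks a position-only linear attention can extrapolate.

**No-free-lunch theorems.** Wolpert (1996a,b) showed that such theorems hold for homogeneous losses, such as the zero-one loss, and can fail for others. Theorem 1 uses his averaging argument, and its condition is a first-moment form of homogeneity.

## 3 LDHD Generalization

The learner sees a concept on a set $\mathcal X_{N_0}$ and is tested on a larger set $\mathcal X_N$. An *interpolator* is a function that agrees with the concept on $\mathcal X_{N_0}$.

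**Theorem 1 (No free lunch).** *Let $\mathcal X_{N_0}\subsetneq\mathcal X_N$ and $\mathcal Y$ be finite. Let $\mathcal D$ be a distribution with support $\mathcal X_N$, and let $\ell:\mathcal Y^2\to\mathbb R$. For $c:\mathcal X_N\to\mathcal Y$, put*
$$R(c)=\sum_f\mathbb E_{x\sim\mathcal D}\,\ell(c(x),f(x)),$$
*where the sum is over all interpolators $f:\mathcal X_N\to\mathcal Y$ of $c$. Then $R(c_1)=R(c_2)$ for all $c_1,c_2$ that agree on $\mathcal X_{N_0}$ if and only if $\sum_{y'\in\mathcal Y}\ell(y,y')$ does not depend on $y$.*

The zero-one loss meets the condition. The squared loss on $\{0,1,2\}$ has row sums $5,2,5$, so it is a counterexample to the identity for arbitrary losses.

## 4 Main Results

From now on $N_0<N$ and $\mathcal X_n=\{\pm1\}^n\times\{1\}^{N-n}$. A model $f$ is trained on a concept $c:\mathcal X_N\to\mathbb R$ with the loss
$$L=\tfrac12\,\mathbb E_{x\sim\mathrm{Unif}(\mathcal X_{N_0})}\big(f(x)-c(x)\big)^2 .$$
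*Training* means gradient flow or gradient descent. For models linear in their parameters, the step size is a constant $\eta>0$ with $\eta\lambda_{\max}(\nabla^2L)<2$. This is the usual stability condition, which the original statements leave implicit.

The definitions in this section are those of Chen et al. (2025a).

**Definition 1 (Min-degree interpolator).** Let $\mathcal B$ be a linearly independent set of functions on $\mathcal X_N$. For $g=\sum_{b\in\mathcal B}g_b\,b$, put $W_d(g)=\sum_{\deg b=d}g_b^2$. The *degree profile* of $g$ lists these weights from the highest degree to the lowest. A *min-degree interpolator w.r.t. $\mathcal B$* has the lexicographically least profile among the interpolators in the span of $\mathcal B$.

### 4.1 Random Feature Model with Projection

**Definition 2 (RFMP).** For $V\in\mathbb R^{N\times r}$ with $V^\top V=I_r$, set
$$f^{V,K}(x;a)=\frac1{\sqrt K}\sum_{k=1}^Ka_k\,\sigma\big(\langle w_k,V^\top x\rangle+b_k\big).$$
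The $w_k\sim\mathcal N(0,I_r/r)$ and $b_k\sim\mathcal N(0,1/r)$ are independent. Only $a$ is trained, starting from $a_0=0$.

The original Theorem 2 asserts that, for sparse concepts, this model converges to the min-degree interpolator w.r.t.
$$\mathcal B(V)=\{\chi_T(V^\top x):T\subseteq[r]\}.$$

To state the correction, take $r=N$, let $\phi(x)=\sigma(\langle w_1,x\rangle+b_1)$, and fix $1\le s\le N$. Define
$$\kappa_T=\mathbb E\,\hat\phi(T)^2,\qquad \Lambda=\sum_{T\subseteq[N]}\kappa_T,\qquad \mu=\min_{|T|\le s}\binom N{|T|}\kappa_T .$$
The original theorem assumes a strongly expressive activation, which gives $\Lambda/\mu=O(1)$ as $N\to\infty$ (Appendix A). Finally, put
$$c^\circ(x)=c(x_1,\dots,x_{N_0},1,\dots,1).$$

**Theorem 2.** *The function $c^\circ$ is the unique min-degree interpolator w.r.t. the Fourier basis. Suppose that $r=N$, $\Lambda<\infty$, $\mu>0$ and $\deg c^\circ\le s$. Then, almost surely,*
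$$f_\infty=\lim_{K\to\infty}\lim_{t\to\infty}f^{V,K}(\cdot\,;a_t)$$
*exists and is a deterministic function that does not depend on $V$. With $C_s=2(2s+2)^{s+1}$,*
$$\|f_\infty-c^\circ\|_\infty\le C_s\,\frac\Lambda\mu\cdot\frac{N-N_0}N\sum_T|\widehat{c^\circ}(T)|. \tag{1}$$
*For the constant concept $c=1$,*
$$\mathbb E_{x\sim\mathrm{Unif}(\mathcal X_N)}\big[c^\circ(x)-f_\infty(x)\big]\ge\frac\mu\Lambda\cdot\frac{N-N_0}N. \tag{2}$$

If $c$ depends on at most $s$ coordinates, the sum in (1) is at most $2^s\|c\|_\infty$. For a strongly expressive activation, the min-degree bias therefore holds asymptotically for all bounded $s$-sparse concepts exactly when $N-N_0=o(N)$.

By (2), the original statement fails at fixed $N$, already for $V=I_N$. The next example shows that letting $N\to\infty$ does not rescue it, even with a single frozen coordinate.

**Example 2.** Let $N\ge3$ and $N_0=N-1$, and call the last three coordinates $u_1,u_2,u_3$. Take
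$$c=u_1u_2,\qquad V=\operatorname{diag}(I_{N-3},H),\qquad H=I_3-\tfrac23\mathbf 1\mathbf 1^\top .$$
The matrix $V$ is orthogonal and $\mathcal B(V)$ is a basis. The min-degree interpolator w.r.t. $\mathcal B(V)$ is
$$g^*=u_1u_2+\tfrac8{11}(u_3-1)(u_1+u_2),$$
as we check in Appendix B.3. Thus $\|g^*-c\|_\infty=32/11$ for every $N$. However, (1) gives $\|f_\infty-c\|_\infty=O(1/N)$ for every activation that is strongly expressive up to degree 2.

### 4.2 Position-Only Linear Attention with Advice

**Definition 3 (PLAA).** Let $n(x)$ be the position of the last $-1$ in $x$, with $n(\mathbf 1)=0$. For an upper triangular $A\in\mathbb R^{N\times N}$, set
$$f_A(x)=x^\top Ae_{n(x)}.$$
There are two parameterizations of $A$.

- *Absolute position embedding (APE).* Here $A(P)=M\circ P^\top P$, where $P\in\mathbb R^{d_P\times N}$ and $M_{ij}=1[i\le j]$.
- *Generalized relative position embedding (GRPE).* Here $A(p)=\sum_{k=1}^rp_kU_k$, where the $U_k$ are upper triangular, have unit Frobenius norm, and have pairwise disjoint supports.

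The associated sets are $\mathcal B^{\rm PLAA}=\{f_{E_{ij}}\}_{i\le j}$ and $\mathcal B^{\rm GRPE}=\{f_{U_k}\}_{k\in[r]}$. These are the sets in the original statements, since $f_A$ is linear in $A$ and
$$f_{E_{ij}}(x)=x_i\,1[n(x)=j]=x_i\,\frac{1-x_j}2\prod_{k>j}\frac{1+x_k}2 .$$

**Theorem 3.** *Let $c=f_{A^*}$ and $d_P\ge N$. Train the APE model from $P_0(\alpha)$, where $P_0(\alpha)^\top P_0(\alpha)=\alpha I_N$. Suppose that for all $0<\alpha\le\alpha_0$ training converges to a point $P_\infty(\alpha)$ of zero loss, and that $\hat P=\lim_{\alpha\to0}P_\infty(\alpha)$. Then $f_{A(\hat P)}$ is the unique min-degree interpolator w.r.t. $\mathcal B^{\rm PLAA}$.*

The convergence and zero-loss hypotheses are those of the original theorem.

Call an index $k$ *seen* if $U_k$ has a nonzero entry in its first $N_0$ columns.

**Theorem 4.** *Let $c=f_{A(p^*)}$, and train the GRPE model from $p_0=0$. Then $f_{A(p_t)}$ converges to $\sum_{k\text{ seen}}p_k^*f_{U_k}$, which is the unique min-degree interpolator w.r.t. $\mathcal B^{\rm GRPE}$.*

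Because the $f_{U_k}$ are linearly independent, the limit equals $c$ on all of $\mathcal X_N$ exactly when $p_k^*=0$ for every unseen $k$. This is Corollary 2 of Chen et al. (2025a), which now needs no separate proof.

## 5 Further Implications

The attention results extend to stochastic gradient descent (SGD).

**Absolute embeddings.** The proof of Theorem 3 asks only that the optimizer leave unchanged the parameters on which no training prediction depends. SGD does so, and the theorem holds for it under the same convergence hypotheses.

**Relative embeddings.** Draw one independent uniform sample per step, and take $0<\eta<2/N_0$. We use the standard randomized Kaczmarz estimate (Strohmer and Vershynin, 2009). The unseen parameters stay at zero. Let $\delta$ and $\psi(x)$ be the vectors $(p_k-p_k^*)$ and $(f_{U_k}(x))$, indexed by the seen $k$.

The $U_k$ are orthonormal and $f_{U_k}(x)=\langle U_k,M\circ xe_{n(x)}^\top\rangle$. Bessel's inequality therefore gives $\|\psi(x)\|^2\le n(x)\le N_0$. Hence the step $\delta\mapsto\delta-\eta\langle\delta,\psi\rangle\psi$ lowers $\|\delta\|^2$ by at least $\eta(2-\eta N_0)\langle\delta,\psi\rangle^2$. By Lemma 1, the form $\mathbb E_x\langle\delta,\psi(x)\rangle^2$ is positive definite. So $\mathbb E\|\delta_t\|^2$ decays geometrically, and Theorem 4 holds almost surely.

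## 6 Conclusion and Discussion

In the attention models, the min-degree property holds because the interpolation constraints do not couple the coefficients. The same interpolator would be minimal under any assignment of degrees to the basis.

For random features, degrees matter, but the choice of basis inside the projected subspace does not. Indeed, $Vw_k\sim\mathcal N(0,VV^\top/r)$, so the law of the trained model depends only on the range of $V$. If that range is a coordinate subspace and the concept depends only on those coordinates, Theorem 2 applies in dimension $r$. For other rectangular projections we obtain only the kernel formula (3) below, and we claim no min-degree description.

## A Background

**Fourier Expansion.** The characters $\chi_T$ form an orthonormal basis for the uniform measure on $\{\pm1\}^N$. Thus $f=\sum_T\hat f(T)\chi_T$ and $\mathbb Ef^2=\sum_T\hat f(T)^2$. The degree of $f$ is the largest $|T|$ with $\hat f(T)\ne0$.

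**Least Squares.** Let $L(a)$ be a positive multiple of $\|\Phi a-y\|^2$. Training from $0$ converges to the minimizer of least norm, which is $\Phi^\top(\Phi\Phi^\top)^+y$. To see this, use an orthonormal eigenbasis of the Hessian. A coordinate with eigenvalue $\lambda>0$ has its error multiplied by $e^{-\lambda t}$ or $(1-\eta\lambda)^t$. A coordinate with eigenvalue $0$ does not affect $L$ and stays at $0$.

**Strongly Expressive Activations.** Abbe et al. (2024) call a continuous $\sigma$ strongly expressive up to degree $s$ if $\mathbb E_{\xi\sim\mathcal N(0,2)}\sigma(\xi)^4<\infty$ and $\kappa_T=\Omega(N^{-|T|})$ for $|T|\le s$. The second condition says that $\mu=\Omega(1)$. By Parseval's identity, $\Lambda=\mathbb E_{\xi\sim\mathcal N(0,1+1/N)}\sigma(\xi)^2$. This Gaussian has density at most $\sqrt2$ times that of $\mathcal N(0,2)$, so the first condition gives $\Lambda=O(1)$.

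## B Proofs

Sections B.4 and B.5, which prove the attention theorems, are independent of B.1–B.3.

### B.1 Proof for Theorem 1

Every concept has the same number $Z$ of interpolators. A uniformly random interpolator takes a uniform value at each point outside $\mathcal X_{N_0}$. Writing $\bar\ell(y)=|\mathcal Y|^{-1}\sum_{y'}\ell(y,y')$, we get
$$\frac{R(c)}Z=\sum_{x\in\mathcal X_{N_0}}\mathcal D(x)\,\ell(c(x),c(x))+\sum_{x\notin\mathcal X_{N_0}}\mathcal D(x)\,\bar\ell(c(x)).$$
If $\bar\ell$ is constant, this depends only on the restriction of $c$ to $\mathcal X_{N_0}$. Otherwise, a suitable change of $c$ at one point outside $\mathcal X_{N_0}$ changes $R(c)$. ∎

### B.2 Proof for Theorem 2

Let $J=[N]\setminus[N_0]$ and $m=N-N_0$.

**The min-degree interpolator.** Let $g\ne c^\circ$ be an interpolator. Setting $x_J=\mathbf 1$ turns $g$ into $c^\circ$, so some monomial of $g$ meets $J$. Let $d$ be the largest degree of such a monomial. The substitution sends these monomials to degrees below $d$ and fixes all others. It therefore preserves the weights above $d$ and strictly lowers $W_d$. Hence $c^\circ$ has a smaller profile than $g$.

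**The limit.** This step applies to any $V$ for which the features are square integrable. Let $\phi_k$ be the $k$-th feature, and define
$$\Gamma_K(x,x')=\frac1K\sum_{k=1}^K\phi_k(x)\phi_k(x'),\qquad \Gamma(x,x')=\mathbb E\,\phi_1(x)\phi_1(x').$$
Let $G_K$ and $G$ be their matrices on $\mathcal X_{N_0}$, and let $y$ be the vector of labels. By Appendix A, training converges to the function $x\mapsto\Gamma_K(x,\cdot)\,G_K^+y$.

The law of large numbers gives $\Gamma_K\to\Gamma$ almost surely. If $v\in\ker G$, then $\mathbb E\langle v,\phi_k\rangle^2=0$, so $\ker G\subseteq\ker G_K$ almost surely. Both symmetric matrices thus preserve $(\ker G)^\perp$, where $G$ is invertible. It follows that $G_K^+\to G^+$ and
$$f_\infty(x)=\Gamma(x,\cdot)\,G^+y. \tag{3}$$

**An explicit formula.** When $r=N$, the vector $Vw_k$ has the same law as $w_k$, so we may take $V=I_N$. Negating the $i$-th weight preserves the law of $\phi$ and negates the coefficients $\hat\phi(T)$ with $i\in T$, leaving the others fixed. Hence $\mathbb E\,\hat\phi(T)\hat\phi(T')=0$ for $T\ne T'$, and
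$$\Gamma(x,x')=\sum_{R\subseteq[N]}\kappa_R\,\chi_R(x)\chi_R(x').$$
For $T\subseteq[N_0]$, orthogonality of characters on the training cube gives
$$\sum_{x'\in\mathcal X_{N_0}}\Gamma(x,x')\chi_T(x')=2^{N_0}\chi_T(x)h_T(x),\qquad h_T(x):=\sum_{S\subseteq J}\kappa_{T\cup S}\,\chi_S(x).$$
On $\mathcal X_{N_0}$ we have $h_T(x)=h_T(\mathbf 1)\ge\kappa_T$. So $\chi_T$ is an eigenvector of $G$ with eigenvalue $2^{N_0}h_T(\mathbf 1)$, which is positive for $|T|\le s$. Substituting into (3),
$$f_\infty(x)=\sum_{T\subseteq[N_0],\ |T|\le s}\widehat{c^\circ}(T)\,\chi_T(x)\,\frac{h_T(x)}{h_T(\mathbf 1)}. \tag{4}$$

**The upper bound.** Fix $T$ in this sum. Put $d=|T|$ and $\tau=\sum_{\emptyset\ne S\subseteq J}\kappa_{T\cup S}$. Then
$$\left|\frac{h_T(x)}{h_T(\mathbf 1)}-1\right|\le\frac{2\tau}{\kappa_T+\tau}. \tag{5}$$
By (4), it suffices to bound the right side by $C_s(\Lambda/\mu)\,m/N$. If $N_0<N/2$, the trivial bound $2\le4m/N$ is enough, since $\Lambda\ge\mu$. Assume now that $N_0\ge N/2$.

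Permuting the weights shows that $\kappa_R$ depends only on $|R|$. Fix $j\in J$, and group the sets $R\subseteq[N]$ by their intersection with $[N_0]\cup\{j\}$. The $\binom{N_0+1}{d+1}$ groups whose intersection has size $d+1$ have equal $\kappa$-mass, and their total mass is at most $\Lambda$. Every set counted in $\tau$ lies in the group of $T\cup\{j\}$ for some $j\in J$. A union bound and the inequality $\binom nk\ge(n/k)^k$ give
$$\tau\le\frac{m\Lambda}{\binom{N_0+1}{d+1}}\le m\Lambda\left(\frac{2d+2}N\right)^{d+1}.$$
Since $\kappa_T\ge\mu N^{-d}$, the right side of (5) is at most $C_s(\Lambda/\mu)\,m/N$. This proves (1).

**The lower bound.** For $c=1$, formula (4) reads $f_\infty=h_\emptyset/h_\emptyset(\mathbf 1)$. Therefore
$$\mathbb E_x[1-f_\infty(x)]=\frac{h_\emptyset(\mathbf 1)-\kappa_\emptyset}{h_\emptyset(\mathbf 1)}\ge\frac1\Lambda\sum_{j\in J}\kappa_{\{j\}}\ge\frac{\mu m}{\Lambda N}.$$
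This proves (2). ∎

### B.3 Proof for Example 2

The matrix $H$ is a reflection. Put $z=Hu$. Expanding with $u_i^2=1$ gives
$$\begin{pmatrix}z_1z_2\\z_1z_3\\z_2z_3\end{pmatrix}=Q\begin{pmatrix}u_1u_2\\u_1u_3\\u_2u_3\end{pmatrix},\qquad Q=\tfrac19\big(3I+2\cdot\mathbf 1\mathbf 1^\top\big),\qquad Q^{-1}=3I-\tfrac23\mathbf 1\mathbf 1^\top .$$
Also, $z_1z_2z_3$ equals $-\frac19u_1u_2u_3$ plus linear terms. Thus $\mathcal B(V)$ is a basis, and $\chi_T(V^\top x)$ has degree $|T|$.

Since $c$ is a combination of basis elements of degree 2, a minimizer has degree at most 2. The interpolators of degree at most 2 are
$$g=u_1u_2+(u_3-1)\Big(\alpha_0+\alpha_1u_1+\alpha_2u_2+\sum_{i\le N-3}\beta_ix_i\Big).$$
In the basis $\mathcal B(V)$, their top weight is
$$\begin{aligned}W_2(g)&=\|Q^{-1}(1,\alpha_1,\alpha_2)^\top\|^2+\|\beta\|^2\\&=9(1+\alpha_1^2+\alpha_2^2)-\tfrac83(1+\alpha_1+\alpha_2)^2+\|\beta\|^2 .\end{aligned}$$
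This is strictly convex in $(\alpha_1,\alpha_2,\beta)$, and its gradient vanishes at $\alpha_1=\alpha_2=8/11$, $\beta=0$. At that point, orthogonality of $H$ gives $W_1(g)=\alpha_0^2+2(8/11)^2$. The minimizer therefore has $\alpha_0=0$ and equals $g^*$. ∎

### B.4 Proof for Theorem 3

The following lemma serves both attention models.

**Lemma 1.** *Let $U_1,\dots,U_r$ be nonzero upper triangular matrices with disjoint supports. The functions $f_{U_k}$ are linearly independent. A function $\sum_kp_kf_{U_k}$ interpolates $\sum_kp_k^*f_{U_k}$ if and only if $p_k=p_k^*$ for every seen $k$. The unique min-degree interpolator w.r.t. $\{f_{U_k}\}$ is the interpolator whose unseen coefficients are zero.*

*Proof.* Put $A=\sum_k(p_k-p_k^*)U_k$. On the inputs with $n(x)=j\ge1$, the signs $x_1,\dots,x_{j-1}$ are arbitrary and
$$f_A(x)=\sum_{i<j}A_{ij}x_i-A_{jj}.$$
Flipping one sign at a time shows that $f_A$ vanishes on these inputs exactly when column $j$ of $A$ is zero. Now $\mathcal X_{N_0}=\{x:n(x)\le N_0\}$ and $f_A(\mathbf 1)=0$. So interpolation means that the first $N_0$ columns of $A$ vanish. The supports are disjoint, so this means that $p_k=p_k^*$ for all seen $k$. The same argument with $N$ in place of $N_0$ gives linear independence.

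The unseen coefficients are thus unconstrained. Changing any of them from zero to a nonzero value raises one entry of the degree profile and lowers none. ∎

*Proof for Theorem 3.* For $j>N_0$, column $j$ of $P$ does not occur in the loss. It keeps its initial norm $\sqrt\alpha$ during training, so it is zero in $\hat P$. Hence column $j$ of $A(\hat P)$ is zero. By continuity, $L(\hat P)=0$. Thus $f_{A(\hat P)}$ is an interpolator whose unseen coefficients in $\{f_{E_{ij}}\}_{i\le j}$ are zero, and Lemma 1 applies. ∎

### B.5 Proof for Theorem 4

The model is linear in $p$, so training from $0$ converges to the least-norm minimizer of $L$ (Appendix A). Since $L(p^*)=0$, Lemma 1 shows that the minimizers are the vectors with $p_k=p_k^*$ for all seen $k$. The one of least norm has all its other coordinates zero. By Lemma 1 again, it gives the unique min-degree interpolator. ∎
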